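# Scale-Free Regulated State Synchronization in Presence of Unknown Input Delays: Sharp Delay Bounds for Linear Time-Invariant Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much unknown, nonuniform, constant input delay a scale-free linear time-invariant protocol with additional information exchange can tolerate. The agents are identical, non-introspective, stabilizable and detectable, and have no eigenvalues in the open right half plane. Every agent is reachable from the exosystem. Let $\bar\tau>0$ be the delay bound and $\omega_{\max}$ the largest frequency of an undamped mode. If each protocol measures its agent's delayed input, regulated state synchronization was known to be achievable for $\bar\tau\omega_{\max}<\pi/2$. We prove that it is achievable if and only if $\bar\tau\omega_{\max}<2\pi$. Without that measurement, one protocol can serve all directed graphs if and only if $\omega_{\max}=0$, and then $\bar\tau$ is arbitrary. On undirected graphs, or on directed graphs with at most $N_0\ge3$ nodes, a protocol without that measurement exists for $\bar\tau\omega_{\max}<\pi$ and does not exist for $\bar\tau\omega_{\max}>\pi$.

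## 1 Introduction

Synchronization of multi-agent systems (MAS) under input delay was first understood for integrators [12, 14]. General linear agents were later treated by low-gain protocols tuned with bounds on the Laplacian spectrum [16, 17]. A *scale-free* protocol uses no such bounds, and must work for every admissible graph and every number of agents.

Liu, Nojavanzadeh, Saberi, Saberi and Stoorvogel [6] constructed scale-free protocols for non-introspective agents with unknown nonuniform input delays, under the condition $\bar\tau\omega_{\max}<\pi/2$. See also the discrete-time version [7] and the journal version [8]. For introspective right-invertible agents, local precompensation permits arbitrarily large delays [11]. For the problem of [6], we know of no improvement of $\pi/2$ and of no converse. The protocols of [6, 11] also feed the delayed input into their own dynamics. Thus the delay is unknown, but its output has to be measured.

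Several limitations are known in related settings. Middleton and Miller [9] obtained the bound $2\pi/\omega$ on the delay margin of one scalar plant with poles at $\pm j\omega$, with tightness in a special case. Periodic controllers escape such bounds [10]. Fixed high-order consensus laws lose stability on large rings [13], and transmission delays destroy periodic agreement trajectories of standard protocols [1].

In this paper, we find the delay tolerance of the whole class of finite-dimensional linear time-invariant protocols, under the assumptions of [6].

- With the delayed input measured, the problem of [6] is solvable if and only if $\bar\tau\omega_{\max}<2\pi$. This holds for any number of inputs and frequencies, and for any Jordan structure.
- Without this measurement, the problem is solvable on all admissible graphs if and only if $\omega_{\max}=0$. For such agents the measurement is therefore superfluous. For all other agents it is indispensable, however small $\bar\tau>0$ is.
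- Without this measurement, the threshold for $\bar\tau\omega_{\max}$ is $\pi$ on undirected graphs, on directed graphs with at most $N_0\ge3$ nodes, and on the sectorial classes defined below. We do not decide the case of equality here.

Our designs build on the observer structure of [6], and the constant $2\pi$ comes from [9]. The second design uses a product of first-order consensus factors with distinct gains, which is the serial consensus idea of Hansson and Tegling [4, 5]. The sector condition follows the phase analysis of Wang, Chen and Qiu [15]. The Puiseux argument in Theorem 2 is of the kind used for stable polynomials [2].

### Notations and definitions

We write $j=\sqrt{-1}$ and $\bar{\mathbb C}_+=\{s:\operatorname{Re}s\ge0\}$. The conjugate transpose of $X$ is $X^*$, its Moore–Penrose inverse is $X^+$, and $\otimes$ is the Kronecker product. We set $S_\theta=\{re^{j\phi}:r\ge0,\ |\phi|\le\theta\}$.

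A weighted graph on $\{1,\dots,N\}$ is given by weights $a_{ik}\ge0$ with $a_{ii}=0$. A positive weight $a_{ik}$ is an edge from $k$ to $i$. The graph is *undirected* if $a_{ik}=a_{ki}$ for all $i,k$. Its Laplacian $L$ has diagonal entries $\sum_ka_{ik}$ and off-diagonal entries $-a_{ik}$. A signal written without its agent index is the stacked vector.

## 2 Problem formulation

The agents and the exosystem are
$$
\dot x_i(t)=Ax_i(t)+Bu_i(t-\tau_i),\qquad y_i=Cx_i,\qquad \dot x_r=Ax_r,\qquad y_r=Cx_r, \tag{1}
$$
with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$. The constant delays $\tau_i\in[0,\bar\tau]$ are unknown, and $\bar\tau>0$ is given. Full-state coupling is the case $C=I$.

**Assumption 1.** $(A,B)$ is stabilizable, $(C,A)$ is detectable, and $A$ has no eigenvalue with positive real part.

Let $\psi(s)=\det(sI-A)$, $\Omega=\{\omega\in\mathbb R:\psi(j\omega)=0\}$ and $\omega_{\max}=\max\Omega$. If $\Omega$ is empty, we put $\omega_{\max}=0$. In that case $u_i=0$ solves all the problems below, so the designs assume $\Omega\neq\emptyset$.

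A nonempty *root set* $\mathcal C$ of agents is connected to the exosystem. Put $\iota_i=1$ for $i\in\mathcal C$ and $\iota_i=0$ otherwise. Agent $i$ receives
$$
\bar\zeta_i=\sum_ka_{ik}(y_i-y_k)+\iota_i(y_i-y_r),\qquad \hat\zeta_i=\sum_ka_{ik}(\xi_i-\xi_k),
$$
where $\xi_k$ is generated by the protocol of agent $k$.

**Definition 1.** $\mathbb G$ is the set of all graphs with a root set, of any size, in which every node can be reached from the root set.

For these graphs, all eigenvalues of $\bar L=L+\operatorname{diag}\{\iota_i\}$ have positive real part [6]. Agent $i$ can form $[\bar L\xi]_i:=\hat\zeta_i+\iota_i\xi_i$, which is the $i$th block of $(\bar L\otimes I)\xi$.

**Definition 2.** For $0\le\theta<\pi/2$, the *sectorial class* $\mathbb G_\theta$ consists of the graphs in $\mathbb G$ for which some positive diagonal matrix $D$ satisfies $v^*D\bar Lv\in S_\theta$ for all $v\in\mathbb C^N$.

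As in [6], we consider protocols
$$
\dot x_{c,i}=A_cx_{c,i}+B_cu_i(t-\tau_i)+C_c\bar\zeta_i+D_c\hat\zeta_i,\qquad u_i=F_cx_{c,i},\qquad \xi_i=H_cx_{c,i}. \tag{2}
$$
The matrices are real, constant and of any finite size. The root agents use one set of matrices, and the other agents may use a second set.

**Problem 1.** Given $(A,B,C)$ and $\bar\tau$, find a protocol (2) such that
$$
\tilde x_i(t):=x_i(t)-x_r(t)\to0\qquad(i=1,\dots,N)
$$
for every graph in $\mathbb G$, all delays in $[0,\bar\tau]$, and all initial conditions of the agents, protocols and exosystem.

**Problem 2.** Given also a class $\mathbb G'\subseteq\mathbb G$, achieve the same for every graph in $\mathbb G'$, with $B_c=0$ for all agents.

## 3 Protocol Design

We treat Problem 1 first. We then treat Problem 2 on all graphs, and finally on sectorial classes. Throughout, $K$ is a fixed matrix with $A-KC$ Hurwitz.

### 3.1 Measured delayed input

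Suppose $\bar\tau\omega_{\max}<2\pi$. Then we can choose $\rho$ with
$$
\rho>1,\qquad 1+\rho\cos(\bar\tau\omega_{\max}/2)>0. \tag{3}
$$
For $\varepsilon>0$, define polynomials $\alpha$ and $\beta$ by
$$
\alpha(s)=\psi(s)\prod_{\omega\in\Omega}(s-j\omega+\varepsilon),\qquad
\frac{\beta(s)}{\alpha(s)}=\frac{\psi(s+\varepsilon^2)}{\psi(s)}\sum_{\omega\in\Omega}\frac{\rho\varepsilon\,e^{j\omega\bar\tau/2}}{s-j\omega+\varepsilon}. \tag{4}
$$
They are real because $\Omega=-\Omega$, and $\deg\beta<d:=\deg\alpha$. Let $(A_0,b_0,f_0)$ be the controllable companion realization of $\beta/\alpha$ with characteristic polynomial $\alpha$. Put $\bar A=A_0\otimes I_m$, $\bar B=b_0\otimes I_m$, $\bar F=f_0\otimes I_m$, and
$$
\Pi=\begin{pmatrix}B&AB&\cdots&A^{d-1}B\end{pmatrix}\begin{pmatrix}\bar B&\bar A\bar B&\cdots&\bar A^{d-1}\bar B\end{pmatrix}^{-1},\qquad P=\Pi\Pi^+.
$$
Since $\alpha(A)=0$ and $\alpha(\bar A)=0$, we have $\Pi\bar A=A\Pi$ and $\Pi\bar B=B$. The matrix $P$ is the orthogonal projection onto the controllable subspace of $(A,B)$. The protocol is
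$$
\begin{aligned}
\dot\chi_i&=\bar A\chi_i+\bar Bu_i(t-\tau_i)+\Pi^+\hat e_i, & u_i&=-\bar F\chi_i,\\
\dot{\hat e}_i&=(A-KC)\hat e_i+K\bar\zeta_i-[\bar L\xi]_i, & \xi_i&=P\hat e_i+KC\Pi\chi_i .
\end{aligned} \tag{5}
$$
The agents exchange only $\xi_i\in\mathbb R^n$. In contrast to the partial-state protocol of [6], delayed inputs are not transmitted.

**Theorem 1.** *Under Assumption 1, Problem 1 is solvable if and only if*
$$
\bar\tau\omega_{\max}<2\pi .
$$
*In that case, for each $\rho$ satisfying (3), there is an $\varepsilon^*>0$, depending only on $A$, $\bar\tau$ and $\rho$, such that (5) solves the problem for every $\varepsilon\in(0,\varepsilon^*]$.*

The proof rests on three lemmas.

**Lemma 1.** *Consider $\dot x=M_0x+\sum_kM_kx(t-\tau_k)$, with characteristic matrix $\mathcal D(s)=sI-M_0-\sum_ke^{-s\tau_k}M_k$.*

*(a) If $\mathcal D(s)$ is invertible on $\bar{\mathbb C}_+$, the system is exponentially stable. Its solutions then also tend to zero under exponentially decaying forcing.*

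*(b) If $E$ is a constant matrix and $Ex(t)\to0$ for every solution, then $E\mathcal D(s)^{-1}$ has no pole in $\bar{\mathbb C}_+$.*

*Proof.* Part (a) is classical [3]. For (b), let $s_0$ be a pole. For every vector $v$, the function $x(t)=\operatorname{Res}_{s=s_0}e^{st}\mathcal D(s)^{-1}v$ is a solution. For a suitable $v$, $Ex(t)$ is $e^{s_0t}$ times a nonzero polynomial. Hence $\operatorname{Re}s_0<0$. ∎

Complex solutions of a real system may be used here, since their real and imaginary parts are solutions.

**Lemma 2.** *Suppose $\bar\tau\omega_{\max}<2\pi$ and (3) holds. For all sufficiently small $\varepsilon>0$,*
$$
\alpha(s)+e^{-s\tau}\beta(s)\neq0\qquad(s\in\bar{\mathbb C}_+,\ \tau\in[0,\bar\tau]).
$$

*Proof.* At $s=j\omega$ with $\omega\in\Omega$, the sum in (4) has modulus $\rho+O(\varepsilon)$ and $\psi(s+\varepsilon^2)\ne0$. So $\alpha(s)=0\neq\beta(s)$ at these points.

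Elsewhere in $\bar{\mathbb C}_+$ we have $\alpha(s)\neq0$, and
$$
Q(s):=\frac{\psi(s+\varepsilon^2)}{\psi(s)}=\prod_{k=1}^n\Big(1+\frac{\varepsilon^2}{s-\lambda_k(A)}\Big)
$$
satisfies $|Q(s)|\ge1$, because every factor has real part at least $1$.

Suppose the lemma fails. Then $1+e^{-s\tau}\beta(s)/\alpha(s)=0$ along a sequence $(\varepsilon,s,\tau)$ with $\varepsilon\to0$. After passing to a subsequence, $\tau\to\tau_0$, the point $j\omega$ of $j\Omega$ nearest to $s$ is fixed, and $\sigma=(s-j\omega)/\varepsilon$ has a limit $\sigma_0\in\bar{\mathbb C}_+\cup\{\infty\}$. The equation reads
$$
1+e^{-s\tau}Q(s)\Big(\frac{\rho e^{j\omega\bar\tau/2}}{1+\sigma}+O(\varepsilon)\Big)=0. \tag{6}
$$
There are three cases.

- If $\sigma_0=\infty$, then $Q(s)\to1$, and the left side of (6) tends to $1$.
- If $\sigma_0=0$, the second term of (6) has modulus at least $\rho-o(1)$, which eventually exceeds $1$.
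- Otherwise $Q(s)\to1$, and (6) gives $1+\sigma_0+\rho e^{j\omega(\bar\tau/2-\tau_0)}=0$. But $|\omega(\bar\tau/2-\tau_0)|\le\bar\tau\omega_{\max}/2<\pi$, so this expression has positive real part by (3).

Each case is a contradiction. ∎

The problems do not require the protocol states to converge. For the converses, we must therefore find unstable modes that are visible in $\tilde x$. Let $\omega_0=\omega_{\max}>0$, fix one set of matrices in (2), and define
$$
M(\lambda,z)=\begin{pmatrix}A&zBF_c\\ \lambda C_cC&A_c+zB_cF_c+\lambda D_cH_c\end{pmatrix},\qquad
\varphi(s,\lambda,z)=v^*(sI-M(\lambda,z))^{-1}v .
$$
Here $v=\binom{v_0}{0}$, where $v_0$ is a unit eigenvector of $A$ for $j\omega_0$. Let $\Sigma(\lambda,\tau)$ be the delay system with state $(\tilde x,x_c)$ and characteristic matrix $sI-M(\lambda,e^{-s\tau})$.

**Lemma 3.** *Write $\varphi=f/g$ with coprime polynomials $f$ and $g$.*

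*(a) The polynomial $g$ divides $\det(sI-M)$ and can be taken monic in $s$. Also, $g(j\omega_0,\lambda,0)=0$ for all $\lambda$.*

*(b) Call $\lambda$ regular if $f(s,\lambda,z)=g(s,\lambda,z)=0$ for only finitely many pairs $(s,z)$. All but finitely many $\lambda$ are regular.*

*(c) Suppose $\tilde x\to0$ along every solution of $\Sigma(\lambda,\tau)$. Then every zero of $g(s,\lambda,e^{-s\tau})$ in $\bar{\mathbb C}_+$ is a zero of $f(s,\lambda,e^{-s\tau})$.*

*If $\lambda$ is fixed before the fraction is reduced, then (a) and (c) hold for that value, and it is regular.*

*Proof.* By Cramer's rule, $g$ divides the determinant. The determinant is monic in $s$, so the leading coefficient of $g$ in $s$ is constant. At $z=0$ the matrix $M$ is block triangular and $\varphi=1/(s-j\omega_0)$. Hence $g(s,\lambda,0)=(s-j\omega_0)f(s,\lambda,0)$, which proves (a).

By Gauss's lemma, the resultant of $f$ and $g$ with respect to $s$ is a nonzero polynomial in $(\lambda,z)$. For all but finitely many $\lambda$, it has finitely many zeros $z$. Each of these gives finitely many zeros $s$ of $g$. This proves (b). If $\lambda$ is fixed first, the resultant is a nonzero polynomial in $z$.

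Part (c) follows from Lemma 1(b). ∎

*Proof of Theorem 1.*

**Step 1: sufficiency.** Put $e_i=\tilde x_i-\Pi\chi_i$ and $\bar e=(\bar L\otimes I)e-\hat e$. From (1) and (5) we get $\dot e_i=Ae_i-P\hat e_i$, and therefore
$$
\dot{\bar e}=\big(I\otimes(A-KC)\big)\bar e,\qquad \dot e=(I\otimes A-\bar L\otimes P)e+(I\otimes P)\bar e .
$$
In an orthonormal basis adapted to the controllable subspace,
$$
A-\lambda P=\begin{pmatrix}A_{11}-\lambda I&A_{12}\\0&A_{22}\end{pmatrix}.
$$
By Assumption 1, this matrix is Hurwitz whenever $\operatorname{Re}\lambda>0$. Triangularizing $\bar L$ shows that $I\otimes A-\bar L\otimes P$ is Hurwitz. So $\bar e$, $e$ and $\hat e$ decay exponentially.

The remaining equation is
$$
\dot\chi_i=\bar A\chi_i-\bar B\bar F\chi_i(t-\tau_i)+\Pi^+\hat e_i .
$$
Its characteristic function is $(\alpha(s)+e^{-s\tau_i}\beta(s))^m$. Lemmas 1(a) and 2 give $\chi_i\to0$. Hence $\tilde x_i=e_i+\Pi\chi_i\to0$.

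**Step 2: necessity.** Let $\bar\tau\omega_0\ge2\pi$, and suppose a protocol solves Problem 1. A root agent without incoming edges obeys $\Sigma(1,\tau)$ with $D_c$ replaced by $0$. Apply Lemma 3 with $\lambda=1$ fixed, and write $g(s,z)$ for the denominator. The set
$$
\mathcal Z=\{(s,e^{-s\tau}):s\in\bar{\mathbb C}_+,\ \tau\in[0,\bar\tau],\ g(s,e^{-s\tau})=0\}
$$
is then finite.

For $\omega\ge\omega_0$, the numbers $e^{-j\omega\tau}$ fill the unit circle. So only finitely many pairs $(\omega,z)$ with $\omega\ge\omega_0$ and $|z|=1$ satisfy $g(j\omega,z)=0$. In particular, $g(j\omega_0,\cdot)\not\equiv0$. Since $g(j\omega_0,0)=0$, Rouché's theorem gives an open neighborhood $U$ of $j\omega_0$ such that $g(s,\cdot)$ has a zero in $|z|<1/2$ for every $s\in U$.

Choose $\omega_1>\omega_0$ with $j\omega_1\in U$. Next choose $\phi>0$ with $2\pi+\phi\le\bar\tau\omega_1$ and $g(j\omega,e^{-j\phi})\neq0$ for all $\omega\ge\omega_1$. Because $g$ is monic in $s$, there is an $\omega_2>\omega_1$ such that $g(s,z)\neq0$ for $|s|\ge\omega_2$ and $|z|\le1$.

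For $c>0$, let $J_c$ be the Jordan curve formed by the spiral $e^{-(c+j)t}$, $\phi\le t\le\phi+2\pi$, and the radial segment joining its ends. For all small $c$, the following hold.

- $J_c$ lies in the unit disc and surrounds the disc $|z|\le1/2$.
- $(c+j)\omega_1\in U$.
- $g((c+j)\omega,z)\neq0$ for $\omega\in[\omega_1,\omega_2]$ and $z$ on the segment. This follows by compactness, since the segment shrinks to $e^{-j\phi}$.

The number of zeros of $g((c+j)\omega,\cdot)$ inside $J_c$ is positive at $\omega=\omega_1$ and zero at $\omega=\omega_2$. By the argument principle, there is a zero on $J_c$ for some $\omega\in[\omega_1,\omega_2]$, and it must lie on the spiral. It gives a point of $\mathcal Z$ with $s=(c+j)\omega$ and $\tau=t/\omega\le\bar\tau$. Different values of $c$ give different points, which contradicts the finiteness of $\mathcal Z$. ∎

**Remark 1.** Step 2 involves a single root agent. The converse therefore also holds when the root set is prescribed and every agent has its own matrices, as in the formulation of [6].

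### 3.2 Unmeasured delayed input: arbitrary graphs

The next protocol serves both this subsection and the following one. Fix $F$ with $A-BF$ Hurwitz. Fix a Jordan basis of $A$ with upper triangular blocks, in which the chains for $0$ are real and the chains for $\pm j\omega$ are conjugate. Define $c_{k,h}$ by
$$
\prod_{h=1}^k(s+h)=\sum_{h=0}^kc_{k,h}s^{k-h}.
$$
For $\omega\in\Omega$ and $1\le h\le n$, define a matrix $R_{\omega,h}$ that is block diagonal in this basis. On each block with eigenvalue $j\omega$ and size $k\ge h$, its only nonzero entry is $c_{k,h}$, in position $(k,k+1-h)$. On all other blocks it is zero.

The design parameters are a gain $\varepsilon\in(0,1/(4n)]$, an integer $\nu\ge1$, and a real proper scalar filter $\Gamma(s)$ with a Hurwitz realization. Put $\varepsilon_l=\varepsilon e^{-l/\sqrt\nu}$ for $l=0,\dots,\nu-1$. Agent $i$ runs
$$
\begin{aligned}
\dot{\hat x}_i&=(A-KC)\hat x_i+B[\bar L\tilde u]_i+K\bar\zeta_i,\\
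\dot\chi_i^l&=A\chi_i^l+B\tilde u_i+r_i^l,\qquad r_i^l=\sum_{\omega\in\Omega}\sum_{h=1}^n\varepsilon_l^{\,h}R_{\omega,h}\,\eta_i^{l,\omega,h},\\
\tilde u_i&=-\frac1\nu\sum_{l=0}^{\nu-1}F\chi_i^l,\qquad u_i=\Gamma(d/dt)\,\tilde u_i .
\end{aligned} \tag{7}
$$
For each pair $(l,\omega)$, which we omit from the superscripts of $p$ and $\eta$, it also runs
$$
\begin{aligned}
\dot p_i^1&=(j\omega-1)p_i^1-[\bar Lp^1]_i+\hat x_i-[\bar L\chi^l]_i,\\
\dot p_i^h&=(j\omega-1)p_i^h-[\bar Lp^h]_i+[\bar L\eta^{h-1}]_i&&(2\le h\le n),\\
\dot\eta_i^h&=(j\omega-1)\eta_i^h+p_i^h&&(1\le h\le n).
\end{aligned} \tag{8}
$$
The variables for $-\omega$ are the conjugates of those for $\omega$. Taking real and imaginary parts gives a real protocol (2) with $B_c=0$, and we analyze its complexification. The exchanged vector $\xi_i$ collects $\tilde u_i$ and all the $\chi_i$, $p_i$ and $\eta_i$. Its dimension exceeds $n$, but for fixed $\nu$ it does not depend on the graph.

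**Theorem 2.** *Under Assumption 1, Problem 2 is solvable on $\mathbb G$ if and only if $\omega_{\max}=0$. In that case there is a $c_*>0$, depending only on the agent model and the fixed choices above, such that (7)–(8) with $\nu=1$ and $\Gamma=1$ solves the problem whenever $0<\varepsilon\le c_*/(1+\bar\tau)$.*

We first establish an estimate that is uniform in the graph. For $\sigma\in\bar{\mathbb C}_+$ and $a>0$, put
$$
\mathcal L(\sigma)=\frac{((\sigma+1)I+\bar L)^{-1}\bar L}{\sigma+1}=\frac I{\sigma+1}-((\sigma+1)I+\bar L)^{-1},\qquad
T_a(\sigma)=a\mathcal L(\sigma)\big(\sigma I+a\mathcal L(\sigma)\big)^{-1}.
$$

**Lemma 4.** *Give $\mathbb C^N$ a norm in which $\|e^{-\bar Lt}\|\le1$ for $t\ge0$. The maximum norm always has this property. For $0<a\le1/4$ and $\sigma\in\bar{\mathbb C}_+$, the matrix $\sigma I+a\mathcal L(\sigma)$ is invertible, and*
$$
\|\mathcal L(\sigma)\|\le2,\qquad |\sigma|\,\|T_a(\sigma)\|\le20a .
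$$

*Proof.* The matrix $e^{-\bar Lt}$ is nonnegative with row sums at most $1$, which gives the claim about the maximum norm. Taking the Laplace transform of $e^{-\bar Lt}$ gives $\|((\sigma+1)I+\bar L)^{-1}\|\le1$, so $\|\mathcal L\|\le2$.

The case $\sigma=0$ follows from the invertibility of $\bar L$. For $\sigma\ne0$, write
$$
\sigma I+a\mathcal L=(a+y)I-a((\sigma+1)I+\bar L)^{-1},\qquad y=\sigma-\frac{a\sigma}{\sigma+1}.
$$
We have $|y|\ge(1-a)|\sigma|$. Also $\operatorname{Re}\frac\sigma{\sigma+1}\le|\sigma|^2+\operatorname{Re}\sigma$, so $\operatorname{Re}y\ge-a|\sigma|^2$. Thus
$$
|a+y|^2\ge a^2+\big((1-a)^2-2a^2\big)|\sigma|^2\ge a^2+|\sigma|^2/4 .
$$
A Neumann series now gives invertibility and
$$
\|(\sigma I+a\mathcal L)^{-1}\|\le\frac1{\sqrt{a^2+|\sigma|^2/4}-a}\le\frac{8a+2|\sigma|}{|\sigma|^2}.
$$
If $|\sigma|\le a$, the identity $T_a=I-\sigma(\sigma I+a\mathcal L)^{-1}$ gives $|\sigma|\|T_a\|\le11a$. If $|\sigma|\ge a$, the definition of $T_a$ gives $|\sigma|\|T_a\|\le2a(8a+2|\sigma|)/|\sigma|\le20a$. ∎

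Next we reduce the closed loop to two relations. Define
$$
W(s)=KC(sI-A+KC)^{-1}BF(sI-A+BF)^{-1},\qquad \Delta(s)=\operatorname{diag}\{\Gamma(s)e^{-s\tau_i}-1\}.
$$
Both are bounded on $\bar{\mathbb C}_+$, uniformly in the graph and the delays.

Each Jordan coordinate of a stacked vector $w\in\mathbb C^{Nn}$ is a vector in $\mathbb C^N$. We write $w_{[1]},\dots,w_{[k]}$ for the coordinates in a given block of size $k$. Given a norm on $\mathbb C^N$, we write $\|w\|_J$ for the largest norm of the $n$ coordinates.

**Lemma 5.** *Consider a solution of the closed loop formed by $\tilde x$ and (7)–(8) that equals $e^{st}$ times a constant vector, with $s\in\bar{\mathbb C}_+$. Denote amplitudes by the same letters as signals, and put $\bar r=\nu^{-1}\sum_lr^l$. There is a $w\in\mathbb C^{Nn}$ with the following properties.*

*(a) $w=-(\Delta(s)\otimes W(s))\bar r$.*

*(b) On a block of size $k$ with eigenvalue $j\omega$, and with $\sigma=s-j\omega$,*
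$$
r^l_{[k]}=\sum_{d=0}^{k-1}(\varepsilon_l\mathcal L(\sigma))^d\sum_{h=1}^kb_{d,h}\,T_{h\varepsilon_l}(\sigma)\,w_{[k-d]} . \tag{9}
$$
*The constants $b_{d,h}$ are determined by $k$, and $\sum_hb_{0,h}=1$. All coordinates of $r^l$ that are not of this form vanish.*

*(c) If $w=0$, the solution is zero.*

*Proof.* We omit Kronecker products with identity matrices. Put $x^o=\bar L^{-1}\hat x$, $w=KC(\tilde x-x^o)$, $e^l=x^o-\chi^l$ and $\bar\chi=\nu^{-1}\sum_l\chi^l$. Equations (1) and (7) give
$$
(sI-A+KC)(\tilde x-x^o)=B\Delta\tilde u,\qquad (sI-A+BF)\bar\chi=\bar r,\qquad (sI-A)e^l=w-r^l . \tag{10}
$$
Since $\tilde u=-F\bar\chi$, the first two equations give (a).

By (8), $\eta^{l,\omega,h}=\mathcal L(s-j\omega)^he^l$. Fix $l$ and a block as in (b). Drop the index $l$ and put $\mu=\varepsilon_l\mathcal L(\sigma)$. The definition of $R_{\omega,h}$ gives the vanishing statement in (b), and
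$$
r_{[k]}=\sum_{h=1}^kc_{k,h}\mu^he_{[k+1-h]} . \tag{11}
$$
The last equation of (10) reads
$$
\sigma e_{[h]}=e_{[h+1]}+w_{[h]}\quad(h<k),\qquad \sigma e_{[k]}=w_{[k]}-r_{[k]} . \tag{12}
$$
By induction, $\sigma^he_{[k+1-h]}=-r_{[k]}+\sum_{d<h}\sigma^dw_{[k-d]}$. Multiplying (11) by $\sigma^k$ and substituting, we obtain
$$
\prod_{h=1}^k(\sigma I+h\mu)\;r_{[k]}=\sum_{d=0}^{k-1}\mu^d\sum_{h=d+1}^kc_{k,h}\,\mu^{h-d}\sigma^{k-h+d}\,w_{[k-d]} .
$$
The product is invertible by Lemma 4. Define $b_{d,h}$ by the partial fraction expansion
$$
\frac{\sum_{h>d}c_{k,h}x^{k-h+d}}{\prod_{h=1}^k(x+h)}=\sum_{h=1}^k\frac{b_{d,h}\,h}{x+h}.
$$
Clearing denominators and homogenizing gives a polynomial identity in $(\sigma,\mu)$, which yields (9). Setting $x=0$ and $d=0$ gives $\sum_hb_{0,h}=1$.

Finally, let $w=0$. Then every $r^l$ vanishes by (b). On a block with $\sigma\neq0$, (12) gives $e=0$. If $\sigma=0$, (12) gives $e_{[2]}=\dots=e_{[k]}=0$, and (11) gives $e_{[1]}=0$ because $\mu$ is invertible. On the Hurwitz blocks, $e^l=0$ by (10).

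The second equation of (10) gives $\bar\chi=0$, so $\tilde u=0$. Since $\chi^l=x^o$ for every $l$, these vectors all vanish. The first equation of (10) then gives $\tilde x=0$. The states of (8) and of $\Gamma$ vanish because these filters are stable and have zero input. ∎

*Proof of Theorem 2.*

**Step 1: sufficiency.** Here $\Omega=\{0\}$, so $\sigma=s$. Use the maximum norm on $\mathbb C^N$, and consider a solution as in Lemma 5. Lemma 4 and (9) give
$$
|s|\,\|\bar r\|_J\le c_1\varepsilon\|w\|_J .
$$
Since $|e^{-s\tau_i}-1|\le\bar\tau|s|$ on $\bar{\mathbb C}_+$, Lemma 5(a) gives
$$
\|w\|_J\le c_2\bar\tau|s|\,\|\bar r\|_J .
$$
The constants do not depend on $s$, $\varepsilon$, the delays or the graph. If $c_1c_2\bar\tau\varepsilon<1$, then $w=0$, and the solution is zero. The closed loop therefore has no characteristic root in $\bar{\mathbb C}_+$, and Lemma 1(a) applies.

**Step 2: necessity, reduction to rings.** Let $\omega_0=\omega_{\max}>0$, and suppose a protocol with $B_c=0$ works on $\mathbb G$. Apply Lemma 3 to the matrices of the non-root agents.

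Take one root with no incoming edges, and keep it at rest. Arrange the other agents in a directed ring with $a_{i,i+1}=b\in(0,1)$. Give each of them an edge of weight $1-b$ from the root, and the same delay $\tau$. Let $\varpi$ be a root of unity whose order divides the length of the ring. If $X(t)$ solves $\Sigma(1-b\varpi,\tau)$, then assigning $\varpi^iX(t)$ to agent $i$ solves the network equations. So the hypothesis of Lemma 3(c) holds for every $\tau\in[0,\bar\tau]$ and every $\lambda$ in a dense subset $\Lambda$ of the disc $|\lambda-1|<1$.

We claim that
$$
g(s,\lambda,e^{-s\tau})\neq0\qquad\text{for }\operatorname{Re}s>0,\ |\lambda-1|<1,\ 0<\tau<\bar\tau . \tag{13}
$$
By Rouché's theorem, a zero with $\operatorname{Re}s>0$ would persist for all nearby $(\lambda,\tau)$. It would thus exist for one regular $\lambda\in\Lambda$ and an interval of delays. When $\operatorname{Re}s>0$, the pair $(s,e^{-s\tau})$ determines $\tau$. Lemma 3(c) would then give infinitely many common zeros of $f$ and $g$, contrary to regularity. This proves (13).

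**Step 3: necessity, the roots near $j\omega_0$.** Because $B_c=0$, the monic polynomial $g(\cdot,0,z)$ divides $\det(sI-A)\det(sI-A_c)$. There are finitely many monic divisors, so by continuity $g(\cdot,0,z)$ does not depend on $z$. By Lemma 3(a),
$$
g(j\omega_0+\sigma,0,z)=c_0\sigma^k+O(\sigma^{k+1}),\qquad c_0\neq0,\quad k\ge1 .
$$
Fix $\tau\in(0,\bar\tau)$, and put $H(\sigma,\lambda)=g(j\omega_0+\sigma,\lambda,e^{-(j\omega_0+\sigma)\tau})$. The Weierstrass preparation theorem and Puiseux's theorem give, near the origin,
$$
H(\sigma,\lambda)=V(\sigma,\lambda)\prod_{l=1}^k(\sigma-\sigma_l(\lambda)),\qquad V(0,0)=c_0 .
$$
Here $V$ is holomorphic. Each $\sigma_l$ is a convergent series in a fractional power of $\lambda$, and every determination of that power gives a zero of $H$.

Suppose $\sigma_l\not\equiv0$ has leading term $c\lambda^q$, with $q>0$ rational. Letting $\lambda\to0$ along rays in (13), we get
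$$
\operatorname{Re}\big(c\,e^{jq(\phi+2\pi h)}\big)\le0\qquad(|\phi|<\pi/2,\ h\in\mathbb Z).
$$
If $q$ were not an integer, these numbers would sum to zero over a period in $h$. Then $\operatorname{Re}(ce^{jq\phi})$ would vanish on an interval, which is impossible. So $q$ is an integer. An arc of length $q\pi$ fits in a half circle only if $q=1$, and the inequality then forces $c$ to be real and negative.

Consequently, for each $\tau$ one of the following holds:
$$
H(0,\cdot)\equiv0,\qquad\text{or}\qquad H(0,\lambda)=c_0\gamma\lambda^k+o(\lambda^k)\ \text{ with }\gamma>0 . \tag{14}
$$
Let $Y(z)$ be the coefficient of $\lambda^k$ in $g(j\omega_0,\lambda,z)/c_0$. By (14), the polynomial $Y$ is real on the arc $z=e^{-j\omega_0\tau}$, $0<\tau<\bar\tau$. The trigonometric polynomial $\operatorname{Im}Y(e^{j\phi})$ then vanishes identically, so $Y$ is constant. Lemma 3(a) gives $Y(0)=0$, and hence $Y\equiv0$.

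The first alternative in (14) therefore holds for every $\tau\in(0,\bar\tau)$. Thus $g(j\omega_0,\lambda,e^{-j\omega_0\tau})=0$ for all $\lambda$ and all these $\tau$. For a regular $\lambda\in\Lambda$, Lemma 3(c) again gives infinitely many common zeros of $f$ and $g$. This is a contradiction. ∎

**Remark 2.** The converse uses a common delay, and graphs in which every non-root agent has weighted in-degree one. Neither equal delays nor knowledge of the weighted in-degree removes the obstruction.

### 3.3 Unmeasured delayed input: sectorial graphs

We keep the protocol (7)–(8), but now take $\nu$ large. Choose $\Gamma$ so that
$$
\Gamma(j\omega)=\tfrac12(1+e^{j\omega\bar\tau})\qquad(\omega\in\Omega). \tag{15}
$$
Lagrange interpolation gives such a real proper $\Gamma$ with denominator $(s+1)^{|\Omega|-1}$.

**Theorem 3.** *Let Assumption 1 hold, and let $\mathbb G'$ be one of the following classes:*

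*(i) $\mathbb G_\theta$, for a given $\theta\in[0,\pi/2)$;*

*(ii) the undirected graphs in $\mathbb G$;*

*(iii) the graphs in $\mathbb G$ with at most $N_0$ nodes, for a given $N_0\ge3$.*

*Then Problem 2 is solvable on $\mathbb G'$ if $\bar\tau\omega_{\max}<\pi$, and it is not solvable if $\bar\tau\omega_{\max}>\pi$. In the first case there are $\nu$ and $\varepsilon^*>0$, determined by the agent model, $\bar\tau$ and the class, such that (7)–(8) with (15) solves the problem for every $\varepsilon\in(0,\varepsilon^*]$.*

None of these classes bounds the weights from above or below. The first of the next two lemmas places classes (ii) and (iii) inside classes of type (i). The second shows that averaging over $l$ brings the gain in (9) close to one.

**Lemma 6.** *Every undirected graph in $\mathbb G$ belongs to $\mathbb G_0$. Every graph in $\mathbb G$ with $N$ nodes belongs to $\mathbb G_\theta$ with $\theta=\pi/2-\pi/(N+1)$.*

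*Proof.* In the undirected case, take $D=I$. In general, $\bar L^{-1}=\int_0^\infty e^{-\bar Lt}dt$ is nonnegative. So $D=\operatorname{diag}\{(\bar L^{-1})^*\mathbf 1\}$ is positive, and $D\bar L$ has nonnegative row and column sums.

Border $D\bar L$ with one row and one column so that all row and column sums are zero. The result is the Laplacian of a circulation on $N+1$ nodes. It is therefore a nonnegative combination of Laplacians of simple directed cycles. The Laplacian of a cycle of length $k\le N+1$ is normal, and its eigenvalues $1-e^{2\pi jh/k}$ lie in $S_{\pi/2-\pi/k}\subseteq S_\theta$. Its quadratic form thus takes values in the convex cone $S_\theta$. Sum over the cycles and set the added coordinate to zero. ∎

**Lemma 7.** *For a graph in $\mathbb G_\theta$, use the norm $\|v\|^2=v^*Dv$. Let $\sigma\in\bar{\mathbb C}_+$ satisfy $|\sigma|\le(\pi/2-\theta)/4$, and let $b_1+\dots+b_k=1$. Then*
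$$
\|T_a(\sigma)\|\le\kappa\quad(a>0),\qquad
\Big\|\frac1\nu\sum_{l=0}^{\nu-1}\sum_{h=1}^kb_hT_{h\varepsilon_l}(\sigma)\Big\|\le1+\frac c{\sqrt\nu},
$$
*where $\kappa$ depends only on $\theta$, and $c$ only on $\theta$ and $b_1,\dots,b_k$.*

*Proof.* Since $T_a(0)=I$, assume $\sigma\neq0$. Put $\theta'=(\theta+\pi/2)/2$, $\kappa=1/\cos\theta'$, and
$$
X=\frac{|\sigma|}\varepsilon\mathcal L(\sigma)^{-1}=\frac{|\sigma|}\varepsilon\big((\sigma+1)I+(\sigma+1)^2\bar L^{-1}\big).
$$
In the inner product defined by $D$, the numerical range of $\bar L^{-1}$ lies in $S_\theta$. Since $|\arg(1+\sigma)|\le|\sigma|$, that of $X$ lies in $S_{\theta'}$.

For $|\operatorname{Im}y|\le\pi/2$, the numerical range of $e^yX$ is therefore at distance at least $\cos\theta'$ from $-1$. So $G(y)=(I+e^yX)^{-1}$ satisfies $\|G(y)\|\le\kappa$ on this strip, and $\|G(y)\|\le1$ for real $y$. The first bound follows from
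$$
T_a(\sigma)=G\big(j\arg\sigma+\log(\varepsilon/a)\big).
$$

The identity $G'=G^2-G$ bounds $G'$ and $G''$ on the strip in terms of $\kappa$. Put $\delta=\nu^{-1/2}$ and $\bar G(y)=\nu^{-1}\sum_lG(y+l\delta)$. Taylor's formula and telescoping give
$$
\bar G'(y)=\frac{G(y+\nu\delta)-G(y)}{\nu\delta}+O(\delta)=O(\nu^{-1/2}),
$$
with constants depending only on $\kappa$. The average in the statement equals
$$
\sum_hb_h\bar G(j\arg\sigma-\log h)=\bar G(0)+O(\nu^{-1/2}).
$$
Since $\|\bar G(0)\|\le1$, the second bound follows. ∎

*Proof of Theorem 3.*

**Step 1: sufficiency.** By Lemma 6, it is enough to treat $\mathbb G_\theta$. We use the norm of Lemma 7. In this norm $e^{-\bar Lt}$ is a contraction, so Lemma 4 applies. The norm of a diagonal matrix is the largest modulus of its entries.

For $\omega\in\Omega$, put $\phi=\omega\bar\tau/2$, so that $|\phi|<\pi/2$. By (15), $\Gamma(j\omega)e^{-j\omega\tau}=e^{j\phi'}\cos\phi$ with $|\phi'|\le|\phi|$ for $\tau\in[0,\bar\tau]$. Hence
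$$
|\Gamma(j\omega)e^{-j\omega\tau}-1|^2=1+\cos^2\phi-2\cos\phi\cos\phi'\le\sin^2\phi .
$$
The last coordinate of a Jordan block at $j\omega$ is a left eigenvector $\ell$ of $A$. From $\ell(j\omega I-A+KC)=\ell KC$ and $\ell(j\omega I-A+BF)=\ell BF$, we get $\ell W(j\omega)=\ell$.

Choose $\varrho$ with $\sin(\bar\tau\omega_{\max}/2)<\varrho<1$, and $\gamma>1$ with $\gamma^2\varrho<1$. Choose $\nu$ so that the second bound of Lemma 7 is at most $\gamma$ for the coefficients $b_{0,h}$ of every block.

By continuity, there is a $\sigma_*\in(0,(\pi/2-\theta)/4]$, independent of the graph and the delays, such that the following hold whenever $\omega\in\Omega$, $s\in\bar{\mathbb C}_+$ and $|s-j\omega|\le\sigma_*$.

- $\|\Delta(s)\|\le\varrho$.
- In the Jordan basis, the row of $W(s)$ belonging to the last coordinate of any block at $j\omega$ has absolute sum at most $\gamma$.

Consider a solution as in Lemma 5. The constants $c_1,c_2$ below do not depend on $s$, $\varepsilon$, the delays or the graph. Lemma 5(a) gives $\|w\|_J\le c_1\|\bar r\|_J$.

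For a block with $|s-j\omega|>\sigma_*$, Lemma 4 and (9) give $\|\bar r_{[k]}\|\le c_2\varepsilon\|w\|_J$.

For a block with $|s-j\omega|\le\sigma_*$, Lemma 5(a) gives $\|w_{[k]}\|\le\gamma\varrho\|\bar r\|_J$. Average (9) over $l$. Apply the second bound of Lemma 7 to the term $d=0$. To the other terms, apply the first bound and $\|\varepsilon_l\mathcal L\|\le2\varepsilon$. After enlarging $c_2$, this gives
$$
\|\bar r_{[k]}\|\le\gamma\|w_{[k]}\|+c_2\varepsilon\|w\|_J .
$$
Taking the maximum over all blocks, we obtain
$$
\|\bar r\|_J\le(\gamma^2\varrho+c_1c_2\varepsilon)\|\bar r\|_J .
$$
For small $\varepsilon$ this forces $\bar r=0$, and so $w=0$. Lemmas 5(c) and 1(a) give exponential stability.

**Step 2: necessity, an unstable averaged delay.** Let $\omega_0=\omega_{\max}$ with $\bar\tau\omega_0>\pi$, and suppose a protocol with $B_c=0$ works on $\mathbb G'$. Apply Lemma 3 to the matrices of the non-root agents, and fix a regular $\lambda>0$.

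Consider the undirected path on three nodes with weights $\lambda$, the root in the middle, and a common delay $\tau$. It belongs to all three classes. Every solution $X$ of $\Sigma(\lambda,\tau)$ gives the network solution $(X,0,-X)$. Lemma 3(c) and regularity therefore imply $g(j\omega_0,\lambda,\cdot)\not\equiv0$.

Since $g(j\omega_0,\lambda,0)=0$, Rouché's theorem gives infinitely many zeros $(s_0,z_0)$ of $g(\cdot,\lambda,\cdot)$ with $\operatorname{Re}s_0>0$ in every neighborhood of $(j\omega_0,0)$. By regularity, we may choose one with $f(s_0,\lambda,z_0)\neq0$.

For real $a$ and $\tau$, put
$$
z(s)=a+(1-a)e^{-s\tau}.
$$
At $s=j\omega_0$, $a=1/2$, $\tau=\pi/\omega_0$, this expression vanishes. Its derivatives there with respect to $a$ and $\tau$ are $2$ and $j\omega_0/2$, which are linearly independent over $\mathbb R$. For $(s_0,z_0)$ close enough to $(j\omega_0,0)$, the implicit function theorem gives $a\in(0,1)$ and $\tau\in(0,\bar\tau)$ with $z(s_0)=z_0$. Thus
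$$
\varphi(s,\lambda,z(s))\ \text{ has a pole at }s_0,\qquad\operatorname{Re}s_0>0. \tag{16}
$$

**Step 3: necessity, realization in a network.** Take non-root agents $1$ and $2$, with delays $0$ and $\tau$ and with weights $a_{12}=a\lambda$ and $a_{21}=(1-a)\lambda$. Add a root $3$, isolated for now. Let $\mathcal D(s)$ be the characteristic matrix of this network, and let $E$ select $\tilde x$.

For generic $s$, solve the linear system with matrix $\mathcal D(s)$ whose right side is $v_0$ in the position of $\tilde x_1$ and zero elsewhere. The protocol equations give $x_{c,1}=ax_c$ and $x_{c,2}=-(1-a)x_c$, where $x_c=x_{c,1}-x_{c,2}$. Subtracting the equations of the two agents then gives
$$
\big(sI-M(\lambda,z(s))\big)\binom{\tilde x_1-\tilde x_2}{x_c}=v .
$$
By (16), $E\mathcal D(s)^{-1}$ has a pole at $s_0$.

Such a pole persists under small changes of the weights. Indeed, take a small circle around $s_0$, in the open right half plane, on which $\mathcal D$ is invertible. For some integer $h\ge0$, the integral $\oint(s-s_0)^hE\mathcal D(s)^{-1}ds$ is nonzero, and it depends continuously on the weights.

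Now add small weights $a_{13}=a_{31}>0$. The graph lies in $\mathbb G$ and has three nodes. It also lies in $\mathbb G_0$, because $D=\operatorname{diag}\{1-a,\,a,\,1-a\}$ makes $D\bar L$ symmetric and diagonally dominant. The persisting pole contradicts Lemma 1(b). This settles classes (i) and (iii).

For class (ii), the same persistence lets us take $a=N_2/(N_1+N_2)$ rational, with a pole in the open right half plane as in (16). Replace agents $1$ and $2$ by $N_1$ and $N_2$ copies. Join the two groups by a complete undirected bipartite graph with weights $\lambda/(N_1+N_2)$. Vectors that are constant on each group satisfy the two-agent equations, so the pole remains. Attaching the root by one weak undirected edge gives the same contradiction. ∎

## 4 Examples

**Harmonic oscillators.** Let $\psi(s)=s^2+1$, with Assumption 1 satisfied. The results compare as follows.

| Delayed input | Graphs | Solvable for | Not solvable for |
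|---|---|---|---|
| measured, result of [6] | $\mathbb G$ | $\bar\tau<\pi/2$ | not addressed |
| measured, Theorem 1 | $\mathbb G$ | $\bar\tau<2\pi$ | $\bar\tau\ge2\pi$ |
| not measured, Theorem 2 | $\mathbb G$ | no $\bar\tau>0$ | every $\bar\tau>0$ |
| not measured, Theorem 3 | classes (i)–(iii) | $\bar\tau<\pi$ | $\bar\tau>\pi$ |

For $\bar\tau=3\pi/2$, condition (3) reads $1<\rho<\sqrt2$, and (4) becomes
$$
\frac{\beta(s)}{\alpha(s)}=-\sqrt2\,\rho\varepsilon\,\frac{(s+1+\varepsilon)\big((s+\varepsilon^2)^2+1\big)}{\big((s+\varepsilon)^2+1\big)(s^2+1)} .
$$

**Triple integrators.** For the example of [6], $A$ is one nilpotent Jordan block of size three, $B=(0\ 0\ 1)^*$ and $C=(1\ 0\ 0)$. Take $K=(6\ 11\ 6)^*$, $F=(6\ 11\ 6)$, $\nu=1$ and $\Gamma=1$. The correction term in (7) is
$$
r_i=B\big(6\varepsilon\,(\eta_i^1)_3+11\varepsilon^2(\eta_i^2)_2+6\varepsilon^3(\eta_i^3)_1\big),
$$
where the outer subscripts denote components. By Theorem 2, for every $\bar\tau$ and every $0<\varepsilon\le c_*/(1+\bar\tau)$, this protocol achieves regulated state synchronization on every graph in $\mathbb G$. No agent measures or transmits its delayed input.
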